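# Differentially Private Least-Favorable Group Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A worst-group risk minimization problem over $p$ groups has two solutions: a model, and a least-favorable mixture of the groups. Work under differential privacy (DP) has concentrated on the model, whose error must grow with its dimension $d$. We ask what it costs to release only the mixture, and we determine the answer up to logarithmic factors for convex Lipschitz losses.

With $n$ samples per group, the optimal error under $(\epsilon,\delta)$-DP is $\tilde\Theta\big(\frac1{\sqrt n}+\frac{\sqrt{\min\{p,d,n\epsilon\}}}{n\epsilon}\big)$. This is $\tilde O(1/\sqrt{n\epsilon})$ in every dimension. With $K$ samples drawn adaptively from the groups, the optimal error is $\tilde\Theta\big(\sqrt{\frac pK}+\frac p{K\epsilon}\big)$, and it is attained under pure DP. Finding the hardest mixture is then no more expensive than finding the worst-off group of one fixed model. Both results rest on a new generalization bound for the dual solution of a regularized minimax problem.

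## 1 Introduction

Let $D_1,\dots,D_p$ be the distributions of $p$ groups, and let $L_{D_i}(w)=\mathbb E_{z\sim D_i}\ell(w,z)$ be the risk of a model $w\in\mathcal W\subset\mathbb R^d$ on group $i$. For weights $\lambda$ in the simplex $\Delta_p$, write
$$\phi(w,\lambda)=\sum_i\lambda_iL_{D_i}(w),\qquad g(\lambda)=\min_{w\in\mathcal W}\phi(w,\lambda).$$
For convex losses, the minimax theorem gives
$$\min_{w\in\mathcal W}\max_{i\in[p]}L_{D_i}(w)=\max_{\lambda\in\Delta_p}g(\lambda)=:g^*.\tag{1}$$

Zhou and Bassily [ZB24] studied the left side of (1) under DP. With $n$ samples per group, they showed that the optimal excess risk is $\tilde\Theta(1/\sqrt n+\sqrt d/(n\epsilon))$. In the worst case, then, no private model is useful once $d\gg n^2\epsilon^2$.

We study the right side. Its maximizers are the *least-favorable mixtures*, and we measure a candidate by its *mixture gap*
$$\mathcal G(\lambda)=g^*-g(\lambda).$$
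The mixture is useful by itself. It identifies groups whose needs conflict, and it witnesses that every model has worst-group risk at least $g(\lambda)$. It is also what data-mixture methods compute and pass on to later training runs [XPD+23, TM24].

Two of the algorithms in [ZB24] return weights along with the model. They obtain those weights by privatizing $d$-dimensional iterates. This leads to our question: *if only the weights are released, does privacy still have to pay for the model?*

### 1.1 Contribution

We show that it does not, and we find the optimal rate in both sampling models of [ZB24].

**Fixed datasets.** Suppose each group has $n$ samples, $n\epsilon\ge1$ and $0<\delta\le1/n$. The minimax expected mixture gap is
$$\tilde\Theta\left(\frac1{\sqrt n}+\frac{\sqrt{\min\{p,\ d,\ n\epsilon\}}}{n\epsilon}\right).\tag{2}$$
The bound $\tilde O(1/\sqrt{n\epsilon})$ comes from a simple mechanism: solve a regularized minimax problem non-privately, then sample group indices from its dual solution (Theorem 2). For constant $\epsilon$, this matches the non-private rate up to logarithms for all $p$ and $d$. Theorem 5 gives the other two branches, and Theorem 9 gives the lower bound.

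**Sample oracles.** Suppose the learner divides $K$ samples among the groups adaptively, and $0\le\delta\le\epsilon$. The minimax gap, capped at a constant, is
$$\tilde\Theta\left(\sqrt{\frac pK}+\frac p{K\epsilon}\right).\tag{3}$$
The algorithm is $\epsilon$-DP even if its sample requests are observed (Theorem 7). The lower bound holds already for a single fixed model (Theorem 8). At $K=np$, adaptive sampling removes the whole factor $\sqrt{\min\{p,d,n\epsilon\}}$ from (2).

**Generalization of the dual.** To bound the worst-group risk of a stable model, [ZB24] take a union bound over its $p$ risks. That argument is unavailable for $g(\lambda)$, which is a minimum over all of $\mathcal W$. Stability of the best response to $\lambda$ yields only the rate $n^{-1/3}$. We obtain $n^{-1/2}$ by showing that the optimality certificate of the empirical problem generalizes (Lemma 4).

### 1.2 Related Work

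The best earlier guarantees we know for the mixture gap come from private saddle-point methods, because the strong duality gap dominates $\mathcal G$. Bassily, Guzmán and Menart [BGM23, BGM24] obtain strong gap $\tilde O(1/\sqrt n+\sqrt{d+p}/(n\epsilon))$ in our geometry. They also note that [ZB24] implies a dimension-dependent bound of this form for the worst-group objective. González, Guzmán and Paquette [GGP24] obtain nearly dimension-free rates for smooth problems in which both players have $\ell_1$ geometry. Recent work on private worst-group training [CSL26] again releases the model. For the non-private problem, see [HJZ22, SGJ22].

Releasing one side of a game has precedents in private equilibrium computation [HRU13] and jointly private convex programming [HHRW16]. The latter releases dual prices, but each primal variable there belongs to one individual. Here every record can move the shared model.

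We use several known ideas:

- Sampling from exponential weights serves as a privacy mechanism in [HRU13, GGH+14, GGP24].
- Lemma 1 is an online-to-batch argument, close in spirit to dimension-free Helly theorems [ABMT20].
- Lemma 3 refines the stability argument of [ZHWZ21, ZB24], and Lemma 4 uses a second-moment calculation like those in [FV18, BKZ20].
- Section 4 applies the phased method of [FKT20, ZB24] to the weights.
- Section 5 uses objective perturbation [CMS11] and the exponential mechanism [MT07]. Caps on the weights also represent sample allocations in [HMQ25].

## 2 Preliminaries

The set $\mathcal W$ is convex and compact, contains $0$, and has Euclidean diameter at most $1$. Each $\ell(\cdot,z)$ is convex, $1$-Lipschitz and $[0,1]$-valued. For diameter $M$, Lipschitz constant $L$ and range $[0,B]$, multiply the upper bounds by $\max\{ML,B\}$.

We assume $p\ge2$, $\epsilon\le1$ and $\delta\le1/e$. Tildes hide logarithms of $K$, $p$ and $1/\delta$, but never of $d$. If a stated bound exceeds $1$, the algorithm may return uniform weights. We study sample complexity, so convex programs are solved exactly.

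**Sample access.** In the *offline setting*, the input is $S_i\sim D_i^n$ for each $i$, and $K=np$. In the *oracle setting*, each group has a stream of i.i.d. records, read in order. The learner reads at most $K$ records in total.

**Differential privacy.** Two inputs are neighbors if they differ in one record of one group. An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$. Put $\rho=\epsilon/(2\sqrt{\ln(1/\delta)})$. An adaptive sequence of Gaussian mechanisms with $\ell_2$ sensitivities $\Delta_t$ and variances $\sigma_t^2$ is $(\epsilon,\delta)$-DP if $\sum_t\Delta_t^2/\sigma_t^2\le\rho^2$ [BS16].

**Divergences.** For $\lambda,\lambda'\in\Delta_p$, let $H=\|\sqrt\lambda-\sqrt{\lambda'}\|_2$ and $J=\mathrm{KL}(\lambda\|\lambda')+\mathrm{KL}(\lambda'\|\lambda)$. We use the standard inequalities
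$$H^2\le \mathrm{KL},\qquad\|\lambda-\lambda'\|_1\le\min\{2H,\sqrt J\},\qquad(\lambda_i-\lambda_i')^2\le\max\{\lambda_i,\lambda_i'\}\,J.\tag{4}$$
If $\lambda\le V\lambda'$ coordinatewise, then $\mathrm{KL}(\lambda\|\lambda')\le(2+\ln V)H^2$ [BM98].

**Lemma 1.** *If $f_1,\dots,f_k$ are i.i.d. bounded, convex, $1$-Lipschitz functions on $\mathcal W$, then*
$$\mathbb E\min_w\frac1k\sum_tf_t(w)\ge\min_w\mathbb Ef_1(w)-\frac1{\sqrt k}.$$

*Proof.* Online gradient descent gives $\sum_tf_t(w_t)\le\min_w\sum_tf_t(w)+\sqrt k$, with $w_t$ independent of $f_t$. Take expectations. ∎

## 3 Sampling from the Regularized Dual

In this section we attain mixture gap $\tilde O(1/\sqrt{n\epsilon})$ in the offline setting. Regularization of strength $\mu$ makes the dual solutions on neighboring inputs $O(1/(n\mu)^2)$-close in KL divergence. Many draws from the dual solution can therefore be published, and Lemma 1 shows that they form a good mixture.

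### 3.1 Algorithm description

Fix $\mu>0$. Extend the loss to $\mathbb R^d$ by $\bar\ell(w,z)=\min_{u\in\mathcal W}\{\ell(u,z)+\|w-u\|\}$, and take its Moreau envelope
$$\tilde\ell(w,z)=\min_{u\in\mathbb R^d}\Big\{\bar\ell(u,z)+\frac{\|w-u\|^2}{2\mu}\Big\}.$$
This function is nonnegative, convex, $1$-Lipschitz and $(1/\mu)$-smooth. On $\mathcal W$ it satisfies $\ell-\mu/2\le\tilde\ell\le\ell$. A tilde on $L$, $\phi$ or $g$ means that $\tilde\ell$ replaces $\ell$.

For datasets $S_i$ of sizes $n_i$, let $L_{S_i}$ be the empirical risk. All our algorithms use the unique saddle point $(\hat w,\hat\lambda)$ of
$$F(w,\lambda)=\sum_i\lambda_i\big(\tilde L_{S_i}(w)+c_i\big)+\frac\mu2\|w\|^2-\nu\,\mathrm{KL}(\lambda\|\pi)\tag{5}$$
on $\mathcal W\times\Lambda(q)$, where $\Lambda(q)=\{\lambda\in\Delta_p:\lambda\le q\}$. Here $\nu\ge\mu$, the prior $\pi\in\Delta_p$ and the caps $q$ are positive, and $\|q\|_1\ge1$. Unless stated otherwise, $c=0$, $\nu=\mu$, $\pi$ is uniform and $q=\mathbf 1$.

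> **Algorithm 1: Dual Sampling**
>
> 1. Set $\mu=4\sqrt{\ln(1/\delta)/(n\epsilon)}$ and $k=\lfloor n\epsilon/7\rfloor$.
> 2. Compute the saddle point $(\hat w,\hat\lambda)$ of (5).
> 3. Draw $k$ indices independently from $\hat\lambda$. Output their empirical distribution $\lambda$.

**Theorem 2.** *Algorithm 1 is $(\epsilon,\delta)$-DP, and*
$$\mathbb E\,\mathcal G(\lambda)\le4(3+\ln p)\sqrt{\frac{\ln(1/\delta)}{n\epsilon}}.$$

**Remark.** For general convex losses, training on a least-favorable mixture need not give a minimax model. If the risks are $\beta$-strongly convex, it does. Let $w^*$ be the minimax model, and let $w_\lambda$ minimize $\phi(\cdot,\lambda)$. Then $g^*\ge\phi(w^*,\lambda)\ge g(\lambda)+\frac\beta2\|w^*-w_\lambda\|^2$, so $\|w^*-w_\lambda\|^2\le2\mathcal G(\lambda)/\beta$.

The analysis uses two lemmas, both proved in Appendix A. The first separates a change in a group's loss value from a change in its slope. It also controls how the individual gradients move.

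**Lemma 3 (Stability).** *Let $F'$ be obtained from $F$ by changing $S_i$ and $c_i$ for one group $i$. Suppose the resulting change $h$ in $\tilde L_{S_i}+c_i$ is $\gamma$-Lipschitz. Let $(w,\lambda)$ and $(w',\lambda')$ be the saddle points of $F$ and $F'$. Put $\bar\lambda_i=\max\{\lambda_i,\lambda_i'\}$ and*
$$\Gamma^2=\mu\|w-w'\|^2+\nu J(\lambda,\lambda')+\frac\mu2\sum_j\frac{\lambda_j}{n_j}\sum_{z\in S_j}\|\nabla\tilde\ell(w,z)-\nabla\tilde\ell(w',z)\|^2 .$$
*Then*
$$\Gamma\le\frac{\sqrt{\bar\lambda_i}\,|h(w)|+\lambda_i\gamma}{\sqrt\mu}.$$
*In particular, replacing one record of $S_i$ gives $\Gamma\le3\sqrt{\bar\lambda_i}/(n_i\sqrt\mu)$.*

**Lemma 4 (Dual generalization).** *Fix $c,\pi,q$ and $\lambda^\circ\in\Lambda(q)$. If the datasets $S_i\sim D_i^{n_i}$ are independent and all $n_i\ge n$, then*
$$g(\lambda^\circ)-\mathbb E\,g(\hat\lambda)\le\nu\,\mathrm{KL}(\lambda^\circ\|\pi)+2\|c\|_\infty+\mu+\frac{16}{n\mu}.$$

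The idea of Lemma 4 is as follows. The tangent planes at $\hat w$ sum to an affine lower bound on the empirical mixture risk. Averaging each plane over a fresh copy of its own record gives, up to a small error, a lower bound on the population mixture risk. The gradient term in $\Gamma$ shows that the two bounds have nearly the same slope.

*Proof of Theorem 2.* We may assume $\mu\le1$.

**Privacy.** Let $\hat\lambda,\hat\lambda'$ come from neighboring inputs. Lemma 3 gives $J\le9/(n\mu)^2$ and $\|\hat w-\hat w'\|\le3/(n\mu)$. Each $\tilde L_{S_j}(\hat w)$ therefore changes by at most $4/(n\mu)$. Since $\hat\lambda_j\propto\exp(\tilde L_{S_j}(\hat w)/\mu)$, the log-ratios $X_j=\ln(\hat\lambda_j/\hat\lambda_j')$ satisfy
$$|X_j|\le\frac8{n\mu^2}=\frac1t,\qquad\text{where } t=\frac{2\ln(1/\delta)}\epsilon\ge2 .$$
For $j\sim\hat\lambda$, we have $\mathbb EX_j\le J$. We also have $J=\mathbb E[(1-e^{-X_j})X_j]\ge\frac12\mathbb EX_j^2$. Hence
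$$\mathbb Ee^{tX_j}\le1+tJ+2t^2J\le e^{3t^2J}.$$
Our parameters give $3kt^2J\le\ln(1/\delta)$. So the total privacy loss of the $k$ draws exceeds $\epsilon$ with probability at most $e^{3kt^2J-t\epsilon}\le\delta$.

**Utility.** Apply Lemma 4 with a least-favorable $\lambda^\circ$. Then condition on $\hat\lambda$ and apply Lemma 1 to the population risks of the sampled groups. This gives
$$\mathbb E\,\mathcal G(\lambda)\le\mu\ln p+\mu+\frac{16}{n\mu}+\frac1{\sqrt k}.$$
Since $n\epsilon\ge16$, we have $k\ge n\epsilon/14$. Each of the last two terms is therefore at most $\mu$. ∎

## 4 Phased ERM for the Weights

When $\min\{p,d\}$ is much smaller than $n\epsilon$, we can improve on Theorem 2. We double the regularization of the weights from phase to phase and keep that of the model fixed. The branch that depends on $d$ has the same form as earlier saddle-point bounds. We prove it as well, to complete (2).

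> **Algorithm 2: Dual Phased ERM**
>
> Set $T=1+\lceil\log_2n\rceil$, $m=\lfloor n/T\rfloor$ and $\mu=\frac1{\sqrt m}+\frac{\sqrt{\min\{p,d\}}}{m\rho}$. Let $\pi_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Form (5) with $m$ unused records per group, $\nu=\nu_t=2^{t-1}\mu$ and $\pi=\pi_t$. Call its dual solution $\hat\lambda_t$.
> 2. Compute a private estimate $\lambda_t$ of $\hat\lambda_t$ using Lemma 6.
> 3. Set $\pi_{t+1}=(1-\frac1n)\lambda_t+\frac1n\pi_1$.
>
> Output $\lambda_T$.

**Theorem 5.** *Algorithm 2 is $(\epsilon,\delta)$-DP, and*
$$\mathbb E\,\mathcal G(\lambda_T)=O\big(\mu\log^3(np)\big)=\tilde O\left(\frac1{\sqrt n}+\frac{\sqrt{\min\{p,d\}}}{n\epsilon}\right).$$

We may assume $m\ge1$ and $\mu\le1$. The next lemma, proved in Appendix B, supplies Step 2.

**Lemma 6.** *For each phase there is an $(\epsilon,\delta)$-DP estimate $\lambda_t\in\Delta_p$ that satisfies $\nu_t\,\mathbb EH^2(\lambda_t,\hat\lambda_t)\le A$ on every input, where $A=O(\mu\log(2n))$.*

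*Proof of Theorem 5.* **Privacy.** The phases use disjoint records and pass on only their private outputs.

**Utility.** Let $\hat\lambda_0$ be least favorable. In phase $t$, condition on the past and apply Lemma 4 with $\lambda^\circ=\hat\lambda_{t-1}$. Since $m\mu^2\ge1$,
$$\mathbb E\big[g(\hat\lambda_{t-1})-g(\hat\lambda_t)\big]\le\nu_t\,\mathbb E\,\mathrm{KL}(\hat\lambda_{t-1}\|\pi_t)+17\mu .$$
For $t=1$, the first term on the right is at most $\mu\ln p$.

For $t\ge2$, we have $\pi_t\ge1/(np)$ coordinatewise. Convexity of $H^2$ gives $H^2(\hat\lambda_{t-1},\pi_t)\le H^2(\hat\lambda_{t-1},\lambda_{t-1})+2/n$. Since $\nu_t\le2n\mu$, the first term is at most $(2+\ln(np))(2A+4\mu)$.

Finally, $g$ is $1$-Lipschitz in $\ell_1$, and $\nu_T\ge n\mu\ge1/\mu$. By (4),
$$\mathbb E\big[g(\hat\lambda_T)-g(\lambda_T)\big]\le2\sqrt{A\mu}.$$
Summing these inequalities proves the bound. ∎

## 5 Least-Favorable Mixtures from Sample Oracles

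A record of group $i$ changes the empirical value of a mixture $\lambda$ by at most $\lambda_i/n_i$. So we would like to sample each group in proportion to its weight, but the weights are unknown. We maintain public upper bounds $q_i$ on the weights of a good mixture, and we halve their slack in each round.

Each round adds noise twice. Random offsets $c_i$ hide a record's effect on its group's loss value. What remains is its effect on the slope. By Lemma 3 this effect is proportional to $q_i/n_i$, so a small amount of output noise hides it.

> **Algorithm 3: Shrinking Caps**
>
> Set $R=\lceil\log_2p\rceil$, $n=\big\lfloor\frac K{4p(R+1)}\big\rfloor$, $\mu=\frac1{\sqrt n}+\frac{64\ln(np)}{n\epsilon}$, $\kappa=\frac2{n\mu}$, $s_r=2^{-r}$ and $q^0=\mathbf 1$. For $r=0,\dots,R-1$:
>
> 1. Draw $n_i=\lceil nq_i^r/s_r\rceil$ new records from each group $i$.
> 2. Draw independent offsets $c_i\sim\mathrm{Lap}(4/(n\epsilon))$. Compute the dual solution $\hat\lambda^r$ of (5) with caps $q^r$.
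> 3. Release $y=\hat\lambda^r+\xi$, with independent $\xi_i\sim\mathrm{Lap}(4\kappa s_r/\epsilon)$.
> 4. Set $q_i^{r+1}=\max\{y_i+s_r/4,\ s_{r+1}\}$. Unless $1\le\|q^{r+1}\|_1\le1+ps_{r+1}$, halt and output uniform weights.
>
> Draw new datasets $S_i$ of sizes $n_i=\lceil nq_i^R/s_R\rceil$, and let $g_S(\lambda)=\min_w\sum_i\lambda_iL_{S_i}(w)$. Output $\lambda\in\Lambda(q^R)$ with density proportional to $\exp(\epsilon np\,g_S(\lambda)/2)$.

**Theorem 7.** *Algorithm 3 reads at most $K$ records. Its output and its sample requests are jointly $\epsilon$-DP, and*
$$\mathbb E\,\mathcal G(\lambda)=O\left(\mu\log^2p+\sqrt{\frac{\log(3n)}n}\right)=\tilde O\left(\sqrt{\frac pK}+\frac p{K\epsilon}\right).$$

**Remark.** Without privacy, (2) and (3) agree, so adaptive sampling gains at most logarithmic factors. With privacy, the gain can be polynomial. If $\epsilon=\sqrt{p/K}$ and $p,d\ge\sqrt{K/p}$, the offline rate is $(p/K)^{1/4}$ and the oracle rate is $(p/K)^{1/2}$.

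*Proof.* We may assume $n\ge1$. Every round has $n_i\ge n$. By the test in Step 4, each of the $R+1$ rounds reads at most $p+n(2^r+p)\le4np$ records.

**Privacy.** Fix a round $r<R$ and the earlier releases. Let $S,S'$ differ in one record of group $i$, and condition on all offsets except $c_i$. For $c_i=x$, write $(w(x),\lambda(x))$ for the saddle point on $S$, and $\lambda'(x)$ for the dual solution on $S'$. Define
$$\psi(x)=x+\tilde L_{S_i}(w(x))-\tilde L_{S_i'}(w(x)).$$
Lemma 3 with constant $h$ shows that $w(\cdot)$ is $(1/\mu)$-Lipschitz. Thus $\psi(x)-x$ is $\kappa$-Lipschitz and has absolute value at most $1/n$. Since $\kappa\le\epsilon/4$, the map $\psi$ is an increasing bi-Lipschitz bijection of $\mathbb R$, with derivative at least $1-\kappa$ almost everywhere.

Now compare the input $(S,x)$ with $(S',\psi(x))$. The change $h$ is $(2/n_i)$-Lipschitz, and $h(w(x))=0$ by the definition of $\psi$. Lemma 3 and (4) give
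$$\|\lambda(x)-\lambda'(\psi(x))\|_1\le\frac{2q_i^r}{n_i\mu}\le\kappa s_r .$$
Let $f$ and $\varphi$ be the densities of $c_i$ and $\xi$. Substituting $x'=\psi(x)$, we obtain for every $y$
$$\int f(x')\,\varphi(y-\lambda'(x'))\,dx'\ \ge\ e^{-\epsilon/4}\,e^{-\epsilon/4}\,(1-\kappa)\int f(x)\,\varphi(y-\lambda(x))\,dx .$$
The factor on the right is at least $e^{-\epsilon}$. Averaging over the other offsets shows that the round is $\epsilon$-DP.

In the last round, every $\lambda\in\Lambda(q^R)$ satisfies
$$\lambda_i/n_i\le s_R/n\le1/(np).\tag{6}$$
So $g_S$ has sensitivity at most $1/(np)$, and the exponential mechanism is $\epsilon$-DP.

Any fixed transcript determines which round, if any, reads the changed record. Only that round's factor in the transcript density changes. Hence the whole transcript is $\epsilon$-DP.

**Utility.** Let $V_r=\max_{\Lambda(q^r)}g$, and set $V_r=0$ if the algorithm halts before round $r$. Then $V_0=g^*$.

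In round $r$, the event $\|\xi\|_\infty\le s_r/4$ fails with probability at most $pe^{-n\mu\epsilon/32}\le1/n$. On this event,
$$\hat\lambda_i^r\le q_i^{r+1}\le\hat\lambda_i^r+s_{r+1}\quad\text{for all }i.$$
The test then passes, and $V_{r+1}\ge g(\hat\lambda^r)$. Apply Lemma 4 conditionally on the past and on $c$. Since $\mathbb E\|c\|_\infty\le4(1+\ln p)/(n\epsilon)\le\mu$, we get
$$\mathbb EV_{r+1}\ge\mathbb EV_r-\mu(\ln p+20).$$
Thus $\mathbb EV_R\ge g^*-O(\mu\log^2p)$.

Now condition on reaching the last round with caps $q^R$, and let $\lambda^\circ$ attain $V_R$. Three estimates finish the proof.

First, each $L_{S_i}$ is the average of the empirical risks of its subsets of size $n$. Jensen's inequality therefore reduces a lower bound on $\mathbb Eg_S(\lambda^\circ)$ to the case $n_i=n$. Lemma 1 with $f_t=\sum_i\lambda_i^\circ\ell(\cdot,z_{i,t})$ then gives $\mathbb Eg_S(\lambda^\circ)\ge V_R-1/\sqrt n$.

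Second, let $G$ be concave on a convex body of dimension at most $p$. A draw with density proportional to $e^{\beta G}$ satisfies $\mathbb EG\ge\max G-p/\beta$ [dKL18]. Hence $\mathbb Eg_S(\lambda)\ge\mathbb Eg_S(\lambda^\circ)-2/(n\epsilon)$.

Third, fix $u\in\Lambda(q^R)$ and a minimizer $w_u$ of $\phi(\cdot,u)$. Then $g_S(u)\le\sum_iu_iL_{S_i}(w_u)$. The right side has mean $g(u)$, and by (6) it is sub-Gaussian with variance proxy $1/(4np)$. The set $\Lambda(q^R)$ has a $(1/n)$-net in $\ell_1$ of size at most $(3n)^p$. Therefore
$$\mathbb E\sup_{u\in\Lambda(q^R)}\big(g_S(u)-g(u)\big)\le\sqrt{\frac{\ln(3n)}{2n}}+\frac2n .$$
Adding these errors gives the stated bound. ∎

## 6 Conclusion

We determined, up to logarithmic factors, the optimal error of a private least-favorable mixture with fixed datasets and with sample oracles. The mixture can be released accurately in dimensions where no private model can. The exact logarithmic factors and the offline rate under pure DP remain open.

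## References

- [ABMT20] K. Adiprasito, I. Bárány, N. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.
- [ASZ18] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS 2018.
- [BGM23] R. Bassily, C. Guzmán, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT 2023.
- [BGM24] R. Bassily, C. Guzmán, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: beyond Euclidean geometry. arXiv:2411.05198.
- [BKZ20] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT 2020.
- [BM98] L. Birgé, P. Massart. Minimum contrast estimators on sieves. *Bernoulli*, 1998.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
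- [CMS11] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- [CSL26] M. Cairney-Leeming, A. Sanyal, C. Lampert. Adaptive sampling and clipping for private worst-case group optimization. arXiv:2602.10820.
- [dKL18] E. de Klerk, M. Laurent. Comparison of Lasserre's measure-based bounds for polynomial optimization to bounds obtained by simulated annealing. *Math. Oper. Res.*, 2018.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
- [FV18] V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS 2018.
- [GGH+14] M. Gaboardi, E. Gallego Arias, J. Hsu, A. Roth, Z. S. Wu. Dual Query: practical private query release for high dimensional data. ICML 2014.
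- [GGP24] T. González, C. Guzmán, C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. COLT 2024.
- [HHRW16] J. Hsu, Z. Huang, A. Roth, Z. S. Wu. Jointly private convex programming. SODA 2016.
- [HJZ22] N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS 2022.
- [HMQ25] N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.
- [HRU13] J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC 2013.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [SGJ22] T. Soma, K. Gatmiry, S. Gupta, S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.
- [TM24] A. Thudi, C. Maddison. MixMax: distributional robustness in function space via optimal data mixtures. arXiv:2406.01477.
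- [XPD+23] S. M. Xie et al. DoReMi: optimizing data mixtures speeds up language model pretraining. NeurIPS 2023.
- [ZB24] X. Zhou, R. Bassily. Differentially private worst-group risk minimization. arXiv:2402.19437.
- [ZHWZ21] J. Zhang, M. Hong, M. Wang, S. Zhang. Generalization bounds for stochastic saddle point problems. AISTATS 2021.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3

A convex $(1/\mu)$-smooth function $f$ on $\mathbb R^d$ satisfies
$$f(w')\ge f(w)+\langle\nabla f(w),w'-w\rangle+\frac\mu2\|\nabla f(w')-\nabla f(w)\|^2 .$$
Both dual solutions are strictly positive, because $\Lambda(q)$ contains a positive vector. Let $\Sigma$ be the double sum in the definition of $\Gamma^2$. First-order optimality at the two saddle points gives
$$F(w',\lambda)-F(w,\lambda')\ge\frac\mu2\|w-w'\|^2+\nu\,\mathrm{KL}(\lambda'\|\lambda)+\frac\mu2\Sigma,$$
$$F'(w,\lambda')-F'(w',\lambda)\ge\frac\mu2\|w-w'\|^2+\nu\,\mathrm{KL}(\lambda\|\lambda').$$
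Adding them yields
$$\Gamma^2\le\lambda_i'h(w)-\lambda_ih(w')\le|\lambda_i-\lambda_i'|\,|h(w)|+\lambda_i\gamma\|w-w'\| .$$
By (4) and $\nu\ge\mu$, we have $|\lambda_i-\lambda_i'|\le\Gamma\sqrt{\bar\lambda_i/\mu}$. Also $\|w-w'\|\le\Gamma/\sqrt\mu$. This proves the first claim. For a replaced record, use $|h|\le1/n_i$ and $\gamma=2/n_i$. ∎

### A.2 Proof of Lemma 4

Index all records by $a$, and let $i(a)$ be the group of $z_a$. A superscript $a$ means that $z_a$ has been replaced by an independent copy $z_a'$. Let $\Gamma_a$ be the corresponding quantity in Lemma 3. Let $\mathbb E_a$ average over $z_a$ alone. Put
$$\omega_a=\frac{\hat\lambda_{i(a)}}{n_{i(a)}},\qquad Y_a=\omega_a\nabla\tilde\ell(\hat w,z_a),\qquad Z_a=\omega_a\tilde\ell(\hat w,z_a)-\langle Y_a,\hat w\rangle,\qquad Y=\sum_aY_a .$$

For $i=i(a)$, Lemma 3 and (4) give $|\hat\lambda_i-\hat\lambda_i^a|\le3\bar\lambda_i/(n\mu)$. Since $\hat\lambda^a$ and $\hat\lambda$ have the same law, $\mathbb E\bar\lambda_i\le2\mathbb E\hat\lambda_i$. Summing over the records gives
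$$\sum_a\mathbb E\Gamma_a^2\le\frac{18}{n\mu},\qquad\sum_a\mathbb E|\omega_a-\omega_a^a|\le\frac6{n\mu}.\tag{7}$$

**Step 1: the slope concentrates.** The operators $P_a=I-\mathbb E_a$ are commuting orthogonal projections in $L^2$. For $a\ne b$, therefore,
$$\mathbb E\langle P_aY_a,P_bY_b\rangle=\mathbb E\langle P_aP_bY_a,P_aP_bY_b\rangle\le\tfrac12\mathbb E\|P_bY_a\|^2+\tfrac12\mathbb E\|P_aY_b\|^2 .$$
We also have $\mathbb E\|P_bY_a\|^2=\frac12\mathbb E\|Y_a-Y_a^b\|^2$ and $\sum_a\|Y_a\|^2\le1/n$. Hence
$$\mathbb E\Big\|\sum_aP_aY_a\Big\|^2\le\frac1n+\frac12\sum_b\mathbb E\sum_{a\ne b}\|Y_a-Y_a^b\|^2 .$$
For fixed $b$, split $Y_a-Y_a^b$ into a change of gradient and a change of weight. Using $\omega_a\le1/n$,
$$\sum_{a\ne b}\|Y_a-Y_a^b\|^2\le\frac2n\sum_a\omega_a\|\nabla\tilde\ell(\hat w,z_a)-\nabla\tilde\ell(\hat w^b,z_a)\|^2+\frac2n\|\hat\lambda-\hat\lambda^b\|_2^2\le\frac{4\Gamma_b^2}{n\mu}.$$
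Together with (7), this gives
$$\mathbb E\Big\|Y-\sum_a\mathbb E_aY_a\Big\|\le\frac1{\sqrt n}+\frac6{n\mu}.\tag{8}$$

**Step 2: a population certificate.** Fix the data. For every $v\in\mathcal W$, use $0\le\tilde\ell\le1$ and then the tangent plane of $\tilde\ell(\cdot,z_a')$ at $\hat w^a$:
$$\begin{aligned}\omega_a\tilde L_{D_{i(a)}}(v)&\ge\mathbb E_{z_a'}\big[\omega_a^a\,\tilde\ell(v,z_a')\big]-\mathbb E_{z_a'}|\omega_a-\omega_a^a|\\&\ge\mathbb E_aZ_a+\langle\mathbb E_aY_a,v\rangle-\mathbb E_{z_a'}|\omega_a-\omega_a^a| .\end{aligned}$$
Optimality of $\hat w$ gives $\langle Y,v-\hat w\rangle\ge-\mu\langle\hat w,v-\hat w\rangle\ge-\mu/4$. Summing over $a$ and using $\|v\|\le1$,
$$\tilde\phi(v,\hat\lambda)\ge\sum_a\mathbb E_aZ_a+\langle Y,\hat w\rangle-\frac\mu4-\Big\|Y-\sum_a\mathbb E_aY_a\Big\|-\sum_a\mathbb E_{z_a'}|\omega_a-\omega_a^a| .$$
The right side does not depend on $v$. Minimize over $v$, take expectations, and apply (7) and (8):
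$$\mathbb E\,\tilde g(\hat\lambda)\ge\mathbb E\sum_i\hat\lambda_i\tilde L_{S_i}(\hat w)-\frac\mu4-\frac1{\sqrt n}-\frac{12}{n\mu}.\tag{9}$$

**Step 3: comparison with $\lambda^\circ$.** Optimality of $\hat\lambda$ gives
$$\sum_i\hat\lambda_i\tilde L_{S_i}(\hat w)\ge\sum_i\lambda_i^\circ\tilde L_{S_i}(\hat w)-\nu\,\mathrm{KL}(\lambda^\circ\|\pi)-2\|c\|_\infty .$$
Since $\|\hat w-\hat w^a\|\le3/(n\mu)$, exchanging $z_a$ with $z_a'$ shows that $\mathbb E\tilde L_{S_i}(\hat w)\ge\mathbb E\tilde L_{D_i}(\hat w)-3/(n\mu)$. The sum on the right therefore has expectation at least $\tilde g(\lambda^\circ)-3/(n\mu)$.

Combine this with (9). The lemma follows from $g-\mu/2\le\tilde g\le g$ and $1/\sqrt n\le\mu/4+1/(n\mu)$. ∎

## B Missing Proofs in Section 4

*Proof of Lemma 6.* We drop the phase index.

**Case $p\le d$.** By Lemma 3 and (4), the vector $\sqrt{\hat\lambda}$ has $\ell_2$ sensitivity at most $3/(m\sqrt{\mu\nu})$. Release $y=\sqrt{\hat\lambda}+\mathcal N(0,\sigma^2I_p)$ with $\sigma=3/(m\rho\sqrt{\mu\nu})$. Return a $\lambda\in\Delta_p$ that minimizes $\|\sqrt\lambda-y\|_2$. Then
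$$\nu\,\mathbb EH^2(\lambda,\hat\lambda)\le4\nu p\sigma^2=\frac{36p}{m^2\rho^2\mu}\le36\mu .$$

**Case $d<p$.** Let $N=\lceil(m\rho)^2\rceil\le2(m\rho)^2$ and $w^1=0$. For $s=1,\dots,N$, set
$$\lambda_i^s\propto\pi_i\exp\Big(\frac1{s\nu}\sum_{r<s}a_i^r\Big),\qquad a^s=\big(\tilde L_{S_i}(w^s)\big)_{i\in[p]}+\mathcal N(0,10I_p),$$
$$w^{s+1}=\mathrm{Proj}_{\mathcal W}\Big(w^s-\frac{\nabla_wF(w^s,\lambda^s)+\mathcal N(0,10I_d)}{\sqrt{14dN}}\Big).$$
Return the average $\lambda$ of the $\lambda^s$. Each step has total squared sensitivity at most $5/m^2$. Privacy follows because $5N/(10m^2)\le\rho^2$.

The noisy gradients have second moment at most $4+10d\le14d$. The regret bound of gradient descent gives
$$\mathbb E\sum_s\big[F(w^s,\lambda^s)-F(\hat w,\lambda^s)\big]\le\sqrt{14dN}.\tag{10}$$

For the weights, let $\Phi_0=0$ and $\Phi_s=\max_{u\in\Delta_p}\{\langle u,\sum_{r\le s}a^r\rangle-s\nu\,\mathrm{KL}(u\|\pi)\}$. The Gibbs variational formula gives
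$$\Phi_s=\Big\langle\lambda^s,\sum_{r<s}a^r\Big\rangle-s\nu\,\mathrm{KL}(\lambda^s\|\pi)+s\nu\ln\sum_i\lambda_i^se^{a_i^s/(s\nu)} .$$
The first two terms sum to at most $\Phi_{s-1}-\nu\,\mathrm{KL}(\lambda^s\|\pi)$. By Jensen's inequality and Hoeffding's lemma, the last term has conditional expectation at most $\sum_i\lambda_i^s\tilde L_{S_i}(w^s)+6/(s\nu)$. Sum over $s$, and bound $\Phi_N$ from below by taking $u=\hat\lambda$:
$$\mathbb E\sum_s\big[F(w^s,\hat\lambda)-F(w^s,\lambda^s)\big]\le\frac{6(1+\ln N)}\nu.\tag{11}$$

Optimality of $\hat\lambda$ gives $\nu H^2(\lambda,\hat\lambda)\le F(\hat w,\hat\lambda)-F(\hat w,\lambda)$. Add (10) and (11), and use concavity in $\lambda$ together with $F(w^s,\hat\lambda)\ge F(\hat w,\hat\lambda)$. This yields
$$\nu\,\mathbb EH^2(\lambda,\hat\lambda)\le\sqrt{\frac{14d}N}+\frac{6(1+\ln N)}{N\mu}=O(\mu\log(2n)),$$
where the last step uses $\mu\ge\sqrt{d/N}$. ∎

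## C Lower Bounds

Both bounds require only the final output to be private.

### C.1 Oracle setting

The argument combines the usual best-arm construction with a privacy coupling, as in [ASZ18].

**Theorem 8.** *Let $\delta\le\epsilon$, and let $\ell(w,z)=z\in\{0,1\}$. For every $(\epsilon,\delta)$-DP algorithm that reads at most $K$ records, there are distributions on which*
$$\mathbb E\,\mathcal G(\lambda)=\Omega\left(\min\left\{1,\ \sqrt{\frac pK}+\frac p{K\epsilon}\right\}\right).$$

*Proof.* First let every group be $\mathrm{Ber}(1/2)$, and let $N_i$ count the requests to group $i$. Since $\sum_i\mathbb E[\lambda_i+N_i/(4K)]\le5/4$, some $i$ has both $\mathbb E\lambda_i\le5/8$ and $\mathbb EN_i\le5K/p$. Put $x=40K/p$. Then $\Pr(N_i>x)\le1/8$.

Change all but the first $\lfloor x\rfloor$ records of stream $i$ to $\mathrm{Ber}(1/2+\gamma)$. The execution is unaffected unless $N_i>x$, so now $\mathbb E\lambda_i\le3/4$.

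Next change the first $\lfloor x\rfloor$ records too. By Pinsker's inequality, the output law moves by at most $\gamma\sqrt{2x}$ in total variation. It also moves by at most $2\epsilon\gamma x$. Indeed, the two inputs can be coupled to differ in at most $\gamma x$ records on average, and each differing record costs at most $1-e^{-\epsilon}+\delta\le2\epsilon$.

Choose
$$\gamma=\min\left\{\frac12,\ \max\left\{\frac1{8\sqrt{2x}},\ \frac1{16\epsilon x}\right\}\right\}.$$
In the final instance, $\mathbb E\lambda_i\le7/8$ and $\mathcal G(\lambda)=\gamma(1-\lambda_i)$. So the expected gap is at least $\gamma/8$. ∎

### C.2 Offline setting

**Theorem 9.** *Let $n\epsilon\ge1$ and $\delta\le1/n$. For affine losses on a Euclidean ball, every offline $(\epsilon,\delta)$-DP algorithm has an instance on which*
$$\mathbb E\,\mathcal G(\lambda)=\Omega\left(\frac1{\sqrt n}+\frac{\sqrt{\min\{p,d,n\epsilon\}}}{n\epsilon}\right).$$

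*Proof.* Theorem 8 with $K=np$ gives the first term, and it settles the case $p=2$. For $p\ge3$, put
$$k=\big\lfloor\min\{(p-1)/2,\ d,\ n\epsilon\}\big\rfloor,\qquad\tau=\frac{\sqrt k}{24n\epsilon}.$$
It suffices to show that the expected gap is $\Omega(\tau)$.

**The instance.** Let $\mathcal W$ be the ball of radius $1/4$. A record is a pair $(z,y)$, where $z\in\mathbb R^k\subseteq\mathbb R^d$, $\|z\|\le1$ and $y\in[0,1/2]$. Its loss is $\frac14+y+\langle z,w\rangle$.

Draw $\theta$ uniformly from $[-1,1]^k$. Records of group 1 have $y=\tau/16$. With probability $\tau$, such a record is *active* and has $z=\xi/\sqrt k$, where $\xi\in\{\pm1\}^k$ has independent coordinates with mean $\theta$. Otherwise $z=0$. The mean of $z$ is $m=\tau\theta/\sqrt k$, so $\|m\|_2\le\tau$ and $\|m\|_1\le1$.

Another $2k$ groups are point masses at $(\pm e_j,0)$. Any remaining groups are point masses at $(0,0)$. Let $u=-\sum_{i\ge2}\lambda_i\mathbb E_{D_i}z$, which is a known function of $\lambda$. Then
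$$g(\lambda)=\frac14+\frac{\tau\lambda_1}{16}-\frac14\|\lambda_1m-u\| .$$
Since $\|m\|_1\le1$, the choice $\lambda_1=1/2$ and $u=m/2$ is feasible. Hence $g^*\ge\frac14+\frac\tau{32}$.

**A good mixture estimates $m$.** Let $\hat m$ be the projection of $u/\lambda_1$ onto the ball of radius $\tau$, with $\hat m=0$ if $\lambda_1=0$. Then $\|\lambda_1m-u\|\ge\lambda_1\|m-\hat m\|$. Therefore
$$\|m-\hat m\|>\tau/4\quad\Longrightarrow\quad\mathcal G(\lambda)\ge\tau/32 .\tag{12}$$

**Privacy prevents this estimate.** We use the fingerprinting argument of [DSS+15]. Let $v=\hat m/\tau$, so that $\|v\|\le1$. For record $a$ of group 1, let $\zeta_a=\xi_a-\theta$ if it is active, and $\zeta_a=0$ otherwise. Differentiating the likelihood gives
$$(1-\theta_j^2)\,\partial_{\theta_j}\mathbb E[v_j\mid\theta]=\mathbb E\Big[v_j\sum_a\zeta_{a,j}\,\Big|\,\theta\Big].$$
Integrating by parts and summing over $j$ yields $2\,\mathbb E\langle v,\theta\rangle=\sum_a\mathbb E\langle v,\zeta_a\rangle$.

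Let $v'$ be computed with record $a$ replaced by $(0,\tau/16)$. Given $\theta$, it is independent of $\zeta_a$. So $\mathbb E\langle v',\zeta_a\rangle=0$ and $\mathbb E|\langle v',\zeta_a\rangle|\le\tau$. Condition on $\theta$ and the data, and apply DP to the positive and negative parts of $\langle\cdot,\zeta_a\rangle$. Taking expectations gives
$$\mathbb E\langle v,\zeta_a\rangle\le(e^\epsilon-1)\tau+2\delta\,\mathbb E\|\zeta_a\|\le2\epsilon\tau+2\delta\tau\sqrt k\le4\epsilon\tau .$$
The last step uses $\delta\sqrt k\le\sqrt{n\epsilon}/n\le\epsilon$.

It follows that $\mathbb E\langle\hat m,m\rangle\le2n\epsilon\tau^3/\sqrt k=\tau^2/12$. Since $\mathbb E\|m\|^2=\tau^2/3$, we get $\mathbb E\|m-\hat m\|^2\ge\tau^2/6$. Because $\|m-\hat m\|\le2\tau$ always, the event in (12) has probability at least $\frac14(\frac16-\frac1{16})>\frac1{40}$. Hence some value of $\theta$ gives $\mathbb E\,\mathcal G(\lambda)\ge\tau/1280$. ∎
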